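\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{asmp}{Assumption}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\begin{document}

\title{Lipschitz Lyapunov Functions and a Cost-Independent $\mathcal{L}_1$ Gain for Adaptive Gradient Methods on Convex Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive gradient methods descend a cost function through a matrix gain that is driven by a filter. This work shows that, on every convex cost with a minimizer, such a descent has a finite $\mathcal{L}_1$ gain from additive disturbances to the parameter velocity. The bound depends only on the dimension and on the condition number of the matrix gain. It is independent of the cost and of the rate of adaptation, and the disturbances may raise the cost. The certificate is a Lyapunov function whose gradient is almost parallel to that of the cost and has magnitude between two cost-independent constants. Consequently, continuous-time RMSProp, AdaHessian, and Adam converge to a single minimizer under integrable disturbances, and a known scalar Lyapunov construction extends to all dimensions. The robustness fails for a nonconvex polynomial cost, so it cannot follow from a \L{}ojasiewicz inequality. The worst-case gain is shown to be exponential in a power of the condition number.
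\end{abstract}

\section{Introduction}

The continuous-time models of RMSProp \cite{rmsprop}, AdaHessian \cite{adahessian}, and Adam \cite{adam} couple a parameter update to a filter that sets its gain. Wang, McNamee, Nili Ahmadabadi, and Krsti\'c \cite{wang} built three Lyapunov functions for this interconnection, in the case of a unique minimizer, no momentum, and no disturbances, and named robustness analysis as a purpose of such functions. One of the three is confined to a scalar parameter $\vartheta$. It rests on the fact that, on a line, $|\vartheta|$ decreases exactly as fast as $\vartheta$ moves, whatever the cost. Since $|\vartheta|$ is also Lipschitz, it charges a disturbance in proportion to its size. We ask whether a function with these two properties exists in higher dimensions.

Three bodies of work bear on this question. First, gradient curves of quasiconvex costs have length at most a dimensional constant times their diameter \cite{manselli,ddDL}, with extensions to other norms \cite{stepanov}, relaxed cone conditions \cite{eels}, and gradient descent \cite{gupta}. These results confine the whole future of the curve at every instant, and an arbitrarily small disturbance can violate that confinement. Second, the Kurdyka--\L{}ojasiewicz (KL) inequality gives finite length for general descent methods \cite{absil,attouch} and tolerates disturbances that decay at a prescribed rate \cite{chill}. Its constants depend on the cost, and some smooth convex costs violate it \cite{bdlm,curiosities}. Third, the distance to a minimizer handles all summable errors \cite{rockafellar}, but it does not bound the length, and it requires a summability condition on the changes of the gain \cite{combettes}. Input-to-state stability (ISS) estimates that depend on the cost are also available for gradient flows \cite{sontag} and RMSProp \cite{dimitrieski}. To our knowledge, no cost-independent bound on the length of a disturbed trajectory has been published, even for $\dot\vartheta=-\nabla J(\vartheta)+d$.

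\noindent\textbf{Main Contribution:} For every $\mathcal{C}^1$ convex cost $J$ on $\mathbb{R}^n$ with a minimizer and every $\kappa\geq1$, we construct a function $\Phi$, comparable to the distance to the minimizers, such that
\begin{equation}
\label{eq:goal}
\dot\Phi\leq-|K\nabla J|+\Lambda|d|\quad\text{along}\quad\dot\vartheta=-K\nabla J+d
\end{equation}
for all time-varying gains $K\succ0$ of condition number at most $\kappa$ (Theorem~\ref{thm:lyap}). The constant $\Lambda$ depends only on $n$ and $\kappa$. The construction rests on a length bound for sequences that mix descent steps with arbitrary steps (Theorem~\ref{thm:length}). It yields a multivariable error-coordinate Lyapunov function (Proposition~\ref{prop:error}) and convergence under disturbances for several optimizers (Corollaries~\ref{cor:rms}--\ref{cor:fb}). Two examples show that convexity cannot be replaced by analyticity (Proposition~\ref{prop:poly}) and that $\Lambda$ must be very large in the worst case (Proposition~\ref{prop:lower}).

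Notation: We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, and $\mathbb{B}$ for the closed unit ball. The set of minimizers of $J$ is $\Theta^*$, and $|x|_*=\dist(x,\Theta^*)$. The sublevel set through $x$ is $S(x)=\{y:J(y)\leq J(x)\}$, and $J$ is quasiconvex if all these sets are convex. An $l$-disc is a closed ball in an $l$-dimensional affine subspace, so a $0$-disc is a point. Solutions are locally absolutely continuous, and differential relations hold almost everywhere.

\section{Motivating Example}
\label{sec:motivating}

Consider the parameter update in \eqref{eq:goal} with
\begin{equation}
J(\vartheta)=\tfrac12\left(\vartheta_1^2+\lambda\vartheta_2^2\right),\qquad\lambda\geq1.
\end{equation}
This is the form that RMSProp takes in the eigenbasis of a rotated quadratic. We want \eqref{eq:goal} with $\Lambda$ independent of $\lambda$.

The usual candidates fail. Inequality \eqref{eq:goal} forces $1\leq|\nabla\Phi|\leq\Lambda$, while $|\nabla J|$ varies by the factor $\sqrt\lambda$ on each level set. Any function of $J$ therefore has $\Lambda\geq\sqrt\lambda$. The norm $|\vartheta|$ has unit slope, but at $(\sqrt\lambda,1)$ its gradient is nearly orthogonal to $\nabla J$ for large $\lambda$. It can then increase when $\kappa>1$, even with $d=0$.

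The gain does leave some angular room. From $|Kg|^2\leq\lambda_{\max}(K)g^TKg$ and $\lambda_{\min}(K)|g|^2\leq g^TKg$, we have
\begin{equation}
\label{eq:angle}
g\cdot Kg\geq\kappa^{-1/2}|g||Kg|\quad\forall g.
\end{equation}
To use it, let $M=2\sqrt\kappa$ and
\begin{equation}
\Phi(\vartheta)=M\max\left\{u\cdot\vartheta:\ u_1^2+\frac{u_2^2}{\lambda}\leq1,\ |u_2|\leq M|u_1|\right\}.
\end{equation}
For $\vartheta\neq0$, every maximizer $u$ lies on the ellipse, so $1\leq|u|\leq\sqrt{1+M^2}$. It is parallel to $\nabla J$ if that direction is feasible, and otherwise it makes an angle of at most $1/M$ with $\nabla J$. By \eqref{eq:angle}, $Mu\cdot K\nabla J\geq|K\nabla J|$. Hence \eqref{eq:goal} holds with $\Lambda=5\kappa$ for every $\lambda$.

The level sets of $\Phi$ cross those of $J$ at a small angle wherever the latter crowd together. For a general convex cost, such crowding can occur at infinitely many places and scales. We will show that one function can accommodate all of them.

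\section{Problem Statement}

We study the interconnection of \cite{wang} with locally integrable disturbances $d$ and $d_\varphi$:
\begin{subequations}
\label{eq:system}
\begin{align}
\label{eq:param}
\dot\vartheta&=-K(\varphi)\nabla J(\vartheta)+d\\
\dot\varphi&=\omega_\ell(q(\vartheta)-\varphi)+d_\varphi
\end{align}
\end{subequations}
The states are $\vartheta\in\mathbb{R}^n$ and $\varphi\in\mathbb{R}^m$, the filter rate $\omega_\ell$ is positive, and the maps $K$ and $q$ are continuous.

\begin{asmp}[Convex Sublevel Sets]
\label{asmp:cost}
The cost $J\in\mathcal{C}^1$ is quasiconvex, $\Theta^*\neq\emptyset$, and $\nabla J\neq0$ outside $\Theta^*$.
\end{asmp}
\begin{asmp}[Bounded Conditioning]
\label{asmp:gain}
The gain $K$ is symmetric and positive definite, with $\lambda_{\max}(K)\leq\kappa\lambda_{\min}(K)$.
\end{asmp}

Every $\mathcal{C}^1$ convex cost with a minimizer satisfies Assumption~\ref{asmp:cost}, and $\Theta^*$ may be unbounded. Assumption~\ref{asmp:gain} is needed only along the solution considered, so it holds for some $\kappa$ whenever $K\succ0$ and $\varphi$ stays bounded. For $n=1$, both assumptions follow from those of \cite{wang}.

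It is convenient to begin with sequences. For $c\in(0,1]$, we call a move from $x$ to $x'$ a \emph{$c$-descent step} if
\begin{equation}
\label{eq:step}
\dist\left(x,S(x')\right)\geq c|x-x'|.
\end{equation}
Such a step is within the factor $1/c$ of the shortest move that achieves its cost. Any other step is called a \emph{perturbation}.

\section{Baseline Result: A Length Bound for Perturbed Descent}

Throughout, let $p_n=(2n+4)^{n+1}$.

\begin{thm}
\label{thm:length}
Let $J:\mathbb{R}^n\to\mathbb{R}\cup\{+\infty\}$ be quasiconvex and let $c\in(0,1]$. For any sequence $x_0,\dots,x_M$, let $L$ be the total length of its steps and $P$ the total length of those that are not $c$-descent steps. Then every $y$ with $J(y)\leq\min_kJ(x_k)$ satisfies
\begin{equation}
\label{eq:length}
|x_0-y|+L\leq\exp\left((10/c)^{p_n}\right)\left(|x_0-y|+P\right).
\end{equation}
\end{thm}

The proof first treats descent along finitely many directions. It then merges steps into blocks that make progress along discs of directions of increasing dimension. Measuring progress along a finite net of directions is standard for self-contracted curves \cite{ddDL,eels}, and induction on the number of symbols in a word goes back at least to \cite{amemiya}. Here that induction bounds the progress that perturbations can undo.

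\begin{proof}
For an interval of indices $I=[a,b]$, let $L(I)$ and $P(I)$ be the two lengths for $x_a,\dots,x_b$, and let $S_I=\bigcap_{k\in I}S(x_k)$. Adjacent intervals share an endpoint. For $A\geq1$ and $\sigma>0$, we use the following terms.
\begin{itemize}
\item $I$ \emph{has gain $A$} if, for all $y\in S_I$,
\[
|x_a-y|+L(I)\leq A\left(|x_a-y|+P(I)\right).
\]
It is \emph{$A$-controlled} if all its subintervals have gain $A$.
\item $I$ is \emph{$A$-paid} if $L(I)\leq AP(I)$. It then has gain $A$.
\item $u\in\mathbb{B}$ is a \emph{$\sigma$-separator} of $I$ if some point $z=x_k$ with $k\in I$, called its anchor, satisfies $u\cdot(z-y)\geq\sigma L(I)$ for all $y\in S_I$.
\end{itemize}

\textbf{Step 1: Two elementary facts.} First, gains multiply under concatenation. Indeed, let $I_1=[a,b]$ and $I_2=[b,b']$ have gains $A_1$ and $A_2$, and let $y\in S_{[a,b']}$. Since $|x_b-y|\leq|x_a-y|+L(I_1)$,
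\begin{align*}
|x_a-y|+L([a,b'])&\leq A_2\left(|x_a-y|+L(I_1)+P(I_2)\right)\\
&\leq A_1A_2\left(|x_a-y|+P([a,b'])\right).
\end{align*}
Control constants therefore multiply as well. Second, if $[a,b]$ is $A$-controlled, then
\begin{equation}
\label{eq:return}
\dist\left(x_b,S(x_a)\right)\leq AP([a,b]).
\end{equation}
To see this, choose $k\in[a,b]$ with the least $J(x_k)$. Then $x_k\in S(x_a)$, and the gain inequality on $[k,b]$ with $y=x_k$ gives $|x_b-x_k|\leq AP([k,b])$.

\textbf{Step 2: Finitely many directions.} Let $\sigma\in(0,1]$ and $A,N\geq1$, and put
\begin{equation}
\label{eq:constants}
\delta=\frac{\sigma}{2N},\qquad H=\frac{5A^4}{\delta},\qquad A'=H^{N+2}.
\end{equation}
Suppose that $I$ is divided into consecutive $A$-controlled pieces. Each piece either is $A$-paid and unlabeled, or carries a label and a $\sigma$-separator. Suppose also that at most $N$ labels occur, and that separators with the same label are within $\delta$ of each other.

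\emph{Claim: $I$ is $A'$-controlled, and it either is $A'$-paid or has a $(\delta/2)$-separator.}

Call a union of consecutive pieces a run. We show by induction on $r$ that a run with at most $r$ labels is $H^{r+1}$-controlled. Each of its subintervals consists of at most one run and at most two partial pieces. By Step 1, it suffices to show that runs with at most $r$ labels have gain $H^{r+1}/A^2$. A run without labels is $A$-paid, which settles $r=0$.

Now let $I'=[a,b]$ be a run with between $1$ and $r$ labels. Write $L'=L(I')$, $P'=P(I')$, and $B=A^2H^r$. Choose the label of greatest total length. List its pieces in order as $I_1,\dots,I_h$, with separators $u_j$ and anchors $z_j$. The unlabeled pieces have total length at most $AP'$, so
\begin{equation}
\label{eq:popular}
\sigma\sum_jL(I_j)\geq2\delta\left(L'-AP'\right).
\end{equation}
Let $E_j$ be the interval from the left end of $I_j$ to the right end of $I_{j+1}$. At most $r-1$ labels occur between these two pieces, so $E_j$ is $B$-controlled by induction. Apply \eqref{eq:return} from a point of least cost in $I_j$ to $z_{j+1}$. This gives $\dist(z_{j+1},S_{I_j})\leq BP(E_j)$, and hence
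\begin{equation}
u_j\cdot(z_j-z_{j+1})\geq\sigma L(I_j)-BP(E_j),\qquad j<h.
\end{equation}
For $y\in S_{I'}$ we also have $u_h\cdot(z_h-y)\geq\sigma L(I_h)$. Replacing every $u_j$ by $u_h$ loses at most $\delta\sum_j|z_j-z_{j+1}|\leq\delta L'$ in total, and each step lies in at most two of the $E_j$. Summing and using \eqref{eq:popular} with $2\delta A\leq B$, we obtain
\begin{equation}
\label{eq:telescope}
u_h\cdot(z_1-y)\geq\delta L'-3BP'\qquad\forall y\in S_{I'}.
\end{equation}
At most $r-1$ labels occur before $I_1$, so the interval from $x_a$ to $z_1$ also has gain $B$. Thus $|z_1-y|\leq B(|x_a-y|+P')$, and \eqref{eq:telescope} gives
\[
\delta L'\leq4B\left(|x_a-y|+P'\right).
\]
Therefore $I'$ has gain $5B/\delta=H^{r+1}/A^2$, which completes the induction.

If $I$ is not $A'$-paid, then it contains a label and $L(I)>6BP(I)/\delta$. In that case \eqref{eq:telescope} with $I'=I$ shows that $u_h$ is a $(\delta/2)$-separator. The claim follows.

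\textbf{Step 3: Gaining a dimension.} For $s\geq10$, put $\sigma=10/s$ and $A=e^s$. An interval has \emph{type $(l,s)$} if it is $A$-controlled, and either it is $A$-paid or its $\sigma$-separators include an $l$-disc of radius $\sigma$.

\emph{Claim: A union of consecutive pieces of type $(l,s)$ can be divided into blocks of type $(l+1,s^{2n+4})$, followed by an $\exp(s^{n+2})$-controlled remainder. Either part may be absent, and there are no blocks if $l=n$.}

Take $N=(5/\sigma)^n=(s/2)^n$ in \eqref{eq:constants}. Then $5/\delta=sN$, and
\[
\ln A'\leq(N+2)(n+5)s\leq s^{n+2}.
\]
Fix a disc for each piece that is not $A$-paid, and scan the pieces from the left. Let $D_0$ be the first disc encountered and $F$ its affine hull. Stop at the first piece whose disc contains a point $u^*$ with $\dist(u^*,F)>\delta/2$. The scanned pieces, including this closing piece, form a block. Then restart the scan. The pieces of a scan that never stops form the remainder. When $l=n$, we have $F=\mathbb{R}^n$ and no scan stops.

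We next label the unpaid pieces of one scan. The orthogonal projection of $\mathbb{B}$ onto $F$ has a $(\sigma/2)$-net of at most $(5/\sigma)^l$ points. Let $D$ be the disc of a piece other than the closing one. Since $D$ lies within $\delta/2$ of $F$, a unit vector parallel to $D$ has a component normal to $F$ of size at most $\delta/(2\sigma)\leq1/2$. The projection of $D$ therefore contains an $l$-disc of radius $\sigma/2$, and so it contains a net point. Use that net point as the label, and use the point of $D$ above it as the separator. Separators with equal labels are then within $\delta$ of each other.

The closing piece, which exists only if $l<n$, gets a label of its own. At most $N$ labels are used, so Step 2 shows that every block and the remainder are $A'$-controlled.

It remains to find a disc for a block $I$ that is not $A'$-paid. By Step 2, $I$ has a $(\delta/2)$-separator $u_0$ with an anchor $z$. A separator $u$ of any piece of $I$ has its anchor within $L(I)$ of $z$, so
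\[
u\cdot(z-y)\geq-L(I)\qquad\forall y\in S_I.
\]
By linearity, this holds for all $u$ in $Q=\conv(D_0\cup\{u^*\})$. Hence every point of
\begin{equation}
\label{eq:newdisc}
(1-\delta/8)u_0+(\delta/8)Q
\end{equation}
is a $(\delta/4)$-separator of $I$.

Let $v$ be the center of $D_0$. The set $Q$ contains the $(l+1)$-disc of radius $\sigma\delta/24$ about $(v+u^*)/2$. Indeed, a displacement of at most that size within the affine hull of $Q$ can be written as $t(u^*-v)+\xi$ with $\xi$ parallel to $F$. Its normal component gives $|t|\leq\sigma/12$, and then $|\xi|\leq\sigma/4\leq(\frac12-t)\sigma$, which places the displaced point in $Q$. Thus \eqref{eq:newdisc} contains an $(l+1)$-disc of radius
\[
\frac{\sigma\delta^2}{192}=\frac{250}{192s^3N^2}\geq\frac{10}{s^{2n+4}}.
\]
Since $\delta/4$ exceeds this radius, $I$ has type $(l+1,s^{2n+4})$.

\textbf{Combining the steps:} A perturbation, or a step of zero length, is $1$-paid and $1$-controlled. A nonzero $c$-descent step is $(1+1/c)$-controlled by \eqref{eq:step}. It also has a $c$-separator, namely the unit vector pointing to $x_k$ from its projection onto the closure of the convex set $S(x_{k+1})$. Every step thus has type $(0,s_0)$ with $s_0=10/c$.

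Apply Step 3 for $l=0,\dots,n$ with $s_{l+1}=s_l^{2n+4}$, each time to the blocks produced by the preceding application. This divides $[0,M]$ into at most $n+1$ remainders. By Step 1, $[0,M]$ has gain $\exp(\sum_{l=0}^ns_l^{n+2})\leq\exp(s_{n+1})$, which is \eqref{eq:length}.
\end{proof}

\section{Lyapunov Function Constructions}

Because \eqref{eq:length} is linear in $P$, it is a dissipation inequality. We now take its available storage, in the sense of Willems \cite{willems}, and smooth it as in converse Lyapunov theory \cite{lin}.

\subsection{Lyapunov Function for the Parameter Subsystem}

\begin{thm}
\label{thm:lyap}
Let Assumption~\ref{asmp:cost} hold, let $\kappa\geq1$, and put $\Lambda=3\exp\left((20\sqrt\kappa)^{p_n}\right)$. There is a $\Lambda$-Lipschitz function $\Phi$ on $\mathbb{R}^n$, of class $\mathcal{C}^\infty$ outside $\Theta^*$, such that
\begin{equation}
\label{eq:sandwich}
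|\vartheta|_*\leq\Phi(\vartheta)\leq\Lambda|\vartheta|_*
\end{equation}
and, at every point outside $\Theta^*$,
\begin{equation}
\label{eq:cone}
\nabla J\cdot v\geq\kappa^{-1/2}|\nabla J||v|\quad\Longrightarrow\quad\nabla\Phi\cdot v\geq|v|.
\end{equation}
Inequality \eqref{eq:goal} holds for every measurable gain $K(t)$ satisfying Assumption~\ref{asmp:gain}.
\end{thm}
\begin{proof}
Let $c=1/(2\sqrt\kappa)$, so that $A=\Lambda/3$ is the constant in \eqref{eq:length}. Define
\begin{equation}
\label{eq:storage}
U(x)=\sup\,(L-AP),
\end{equation}
where the supremum is over all finite sequences starting at $x$. Theorem~\ref{thm:length} gives $0\leq U(x)\leq A|x|_*$. Prepending a step from $x$ to $x'$ to the sequences that start at $x'$ shows that $U(x)\geq U(x')-A|x-x'|$, so $U$ is $A$-Lipschitz. If that step is a $c$-descent step, the same argument gives $U(x)\geq U(x')+|x-x'|$.

On the open set $\Omega=\mathbb{R}^n\setminus\Theta^*$, let $\nu=\nabla J/|\nabla J|$. Take $x\in\Omega$, a unit vector $v$ with $\nu(x)\cdot v>c$, and $x'=x-hv$ with $h>0$ small. Quasiconvexity gives $\nu(x')\cdot(x'-y)\geq0$ for $y\in S(x')$, so
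\[
|x-y|\geq\nu(x')\cdot(x-y)\geq h\,\nu(x')\cdot v\geq ch.
\]
The move from $x$ to $x'$ is therefore a $c$-descent step. It follows that $\nabla U(x)\cdot v\geq1$ whenever $U$ is differentiable at $x$, which is the case almost everywhere.

Let $(\psi_i)_{i\geq1}$ be a smooth, locally finite partition of unity on $\Omega$ with compact supports $X_i$. Choose $\eta_i>0$ so small that $\eta_i<\dist(X_i,\Theta^*)$, that $A\eta_i\sup|\nabla\psi_i|\leq2^{-i-1}$, and that $|\nu(y)-\nu(x)|<c$ whenever $x\in X_i$ and $|y-x|\leq\eta_i$. Let $U_i$ be a mollification of $U$ at radius $\eta_i$, so that $|U_i-U|\leq A\eta_i$. Set $\Phi=2\sum_i\psi_iU_i$ on $\Omega$ and $\Phi=0$ on $\Theta^*$. On $\Omega$,
\begin{equation}
\tfrac12\nabla\Phi=\sum_i\psi_i\nabla U_i+\sum_i(U_i-U)\nabla\psi_i.
\end{equation}
The second sum has norm at most $1/2$. The first has norm at most $A$, and its inner product with any unit $v$ satisfying $\nu\cdot v\geq2c$ is at least $1$. This proves \eqref{eq:cone} and $|\nabla\Phi|\leq2A+1\leq\Lambda$.

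Since $0\leq\Phi(x)\leq4A|x|_*$, the function $\Phi$ is continuous on $\mathbb{R}^n$. It is therefore $\Lambda$-Lipschitz, which gives the upper bound in \eqref{eq:sandwich}. For the lower bound, fix $\rho\in(0,1)$ and minimize $y\mapsto\Phi(y)+\rho|y-\vartheta|$. A minimizer exists, and it cannot lie in $\Omega$, where $|\nabla\Phi|\geq1$. Hence $\Phi(\vartheta)\geq\rho|\vartheta|_*$, and we let $\rho\to1$.

Finally, \eqref{eq:angle} and \eqref{eq:cone} give \eqref{eq:goal} at times when $\vartheta\in\Omega$. At almost every other time, $\nabla J=0$ and the absolutely continuous function $\Phi(\vartheta(t))$ has zero derivative, since it is at its minimum.
\end{proof}

By \eqref{eq:cone}, the angle between $\nabla\Phi$ and $\nabla J$ is at most $\arcsin\kappa^{-1/2}$. With zero angle, $\Phi$ would be a reparametrization of $J$, and $|\nabla\Phi|\geq1$ would be the KL inequality, which can fail \cite{bdlm,curiosities}. Theorem~\ref{thm:lyap} shows that any positive angle restores this lower bound and also permits a uniform upper bound on $|\nabla\Phi|$. The upper bound is what controls disturbances.

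\begin{cor}
\label{cor:gain}
Under Assumptions~\ref{asmp:cost} and \ref{asmp:gain}, every solution of \eqref{eq:param} satisfies
\begin{equation}
\label{eq:l1}
|\vartheta(t)|_*+\int_0^t|K\nabla J|\leq\Lambda\left(|\vartheta(0)|_*+\int_0^t|d|\right).
\end{equation}
Suppose further that $\int_0^t|d|\leq\beta+\eta\int_0^t|\dot\vartheta|$ for all $t\geq0$, with constants $\beta,\eta\geq0$ and $\eta(\Lambda+1)<1$. Then $\vartheta$ has finite length and converges. Its limit is a minimizer if $\int_0^\infty\lambda_{\min}(K)=\infty$.
\end{cor}
\begin{proof}
Integrating \eqref{eq:goal} and using \eqref{eq:sandwich} gives \eqref{eq:l1}. Thus $\int_0^t|\dot\vartheta|\leq\Lambda|\vartheta(0)|_*+(\Lambda+1)\int_0^t|d|$, and the condition on $\eta$ makes $\dot\vartheta$, $d$, and $K\nabla J$ integrable. If $\nabla J\neq0$ at the limit, then $\lambda_{\min}(K)$ is integrable as well.
\end{proof}

The case $\eta=0$ covers every $d\in\mathcal{L}_1$. The case $\eta>0$ is a small-gain theorem for unmodeled dynamics, such as short delays in a Lipschitz gradient, and it needs neither a unique minimizer nor a growth condition.

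\subsection{Lyapunov Function in Error Coordinates}

With $\Phi$ in the role of $|\vartheta|$, the construction of \cite[Prop.~1]{wang} carries over to all $n$ and $m$.

\begin{prop}
\label{prop:error}
Let Assumptions~\ref{asmp:cost} and \ref{asmp:gain} hold. Let $q\in\mathcal{C}^1$ satisfy $\|Dq(\vartheta)\|\leq\rho(|\vartheta|_*)$ for a continuous nondecreasing function $\rho$. With $\tilde\varphi=\varphi-q(\vartheta)$, the function
\begin{equation}
V=\int_0^{\Phi(\vartheta)}\left(1+\rho(r)\right)dr+\ln\left(1+|\tilde\varphi|^2\right)
\end{equation}
satisfies, along the solutions of \eqref{eq:system},
\begin{multline}
\label{eq:vdot}
\dot V\leq-|K(\varphi)\nabla J(\vartheta)|-\frac{2\omega_\ell|\tilde\varphi|^2}{1+|\tilde\varphi|^2}\\
+(\Lambda+1)\left(1+\rho(\Phi)\right)|d|+|d_\varphi|.
\end{multline}
\end{prop}
\begin{proof}
The error obeys $\dot{\tilde\varphi}=-\omega_\ell\tilde\varphi-Dq\,\dot\vartheta+d_\varphi$. We have $2|\tilde\varphi|\leq1+|\tilde\varphi|^2$, and $\|Dq\|\leq\rho(\Phi)$ by \eqref{eq:sandwich}. The derivative of the logarithm is therefore at most
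\[
-\frac{2\omega_\ell|\tilde\varphi|^2}{1+|\tilde\varphi|^2}+\rho(\Phi)\left(|K\nabla J|+|d|\right)+|d_\varphi|.
\]
Adding $1+\rho(\Phi)$ times \eqref{eq:goal} gives \eqref{eq:vdot}.
\end{proof}

A suitable $\rho$ always exists when $\Theta^*$ is compact. If $q$ is globally Lipschitz, then $\rho$ can be constant, and \eqref{eq:vdot} is a dissipation inequality of integral ISS type \cite{angeli} that is linear in the disturbances.

\section{Examples of Adaptive Gradient Systems}

In Sections~\ref{sec:rms} and \ref{sec:adam}, $J$ is convex, has a minimizer, and has an $L_J$-Lipschitz gradient. The gain is
\begin{equation}
\label{eq:diag}
K(\varphi)=\diag\left(\frac{k_0}{\varepsilon+\sqrt{|\varphi_i|}}\right),\qquad k_0,\varepsilon>0.
\end{equation}
RMSProp and Adam use $q_i=(\partial J/\partial\vartheta_i)^2$. AdaHessian uses $q_i=(\partial^2J/\partial\vartheta_i^2)^2$ and requires $J\in\mathcal{C}^2$.

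\subsection{RMSProp and AdaHessian}
\label{sec:rms}

\begin{cor}
\label{cor:rms}
If $d,d_\varphi\in\mathcal{L}_1$, then along every maximal solution of \eqref{eq:system} for RMSProp or AdaHessian, $\vartheta$ has finite length and converges to a minimizer.
\end{cor}
\begin{proof}
We have $\dot J\leq|\nabla J||d|$ and $|\nabla J|^2\leq2L_J(J-\min J)$, so $J$ and $\nabla J$ stay bounded. Hence $q(\vartheta)$ and $\varphi$ stay bounded for both methods. The solution is then complete, and $K$ stays between two positive multiples of the identity. Corollary~\ref{cor:gain} applies.
\end{proof}

\subsection{Adam and AdaHessian with Momentum}
\label{sec:adam}

With momentum and without bias correction, the dynamics are
\begin{subequations}
\label{eq:adam}
\begin{align}
\dot\vartheta&=-K(\varphi)\mu+d\\
\dot\mu&=\omega_m\left(\nabla J(\vartheta)-\mu\right)+d_\mu\\
\dot\varphi&=\omega_\ell\left(q(\vartheta)-\varphi\right)
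\end{align}
\end{subequations}
The energy used below and the threshold $4\omega_m$ come from \cite{dasilva,barakat}. In \cite{barakat}, convergence of the undisturbed flow to a single point is obtained from a \L{}ojasiewicz inequality. Finite length is not automatic for inertial methods on convex costs, since it fails for Nesterov's flow \cite{ryu}.

\begin{cor}
\label{cor:adam}
Let $\omega_\ell<4\omega_m$, let $\varphi_i(0)>0$ for all $i$, and let $d,d_\mu\in\mathcal{L}_1$. Along every maximal solution of \eqref{eq:adam}, $\vartheta$ has finite length and converges to a minimizer.
\end{cor}
\begin{proof}
Fix a solution. Put $R(t)=(\omega_mK)^{1/2}$, $w=R\mu/\omega_m$, and $z=(\vartheta,w)$. The function $E(z)=J(\vartheta)-\min J+|w|^2/2$ is convex with Lipschitz gradient, and
\begin{equation}
\label{eq:ham}
\dot z=-G(t)\nabla E(z)+\hat d,\qquad G=\begin{bmatrix}0&R\\-R&\Gamma\end{bmatrix},
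\end{equation}
where $\Gamma=\omega_mI-\dot RR^{-1}$ and $\hat d=(d,Rd_\mu/\omega_m)\in\mathcal{L}_1$. Since $\dot\varphi_i\geq-\omega_\ell\varphi_i$, we have $\varphi_i>0$ and $\dot R_{ii}/R_{ii}\leq\omega_\ell/4$. Thus $\Gamma\succeq(\omega_m-\omega_\ell/4)I\succ0$ and $\dot E\leq|\nabla E||\hat d|$.

As in Corollary~\ref{cor:rms}, $E$, $\varphi$, and $\dot\varphi$ are bounded, and the solution is complete. Hence $R$ is uniformly continuous and bounded above and below. The positive entries $\Gamma_{ii}$ integrate to $\omega_mt-\ln R_{ii}$, so $\int_t^{t+h}\|G\|=o(1)$. Here and below, $o(1)$ tends to zero as $h\to0$, uniformly in time.

Let $t_j=jh$, $z_j=z(t_j)=(\vartheta_j,w_j)$, $g_j=|\nabla E(z_j)|$, and $e_j=\int_{t_j}^{t_{j+1}}|\hat d|$. On $[t_j,t_{j+1}]$, let $\bar z=(\bar\vartheta,\bar w)$ solve \eqref{eq:ham} from $z_j$ with the same $G(t)$ and with $\hat d=0$, and put $z_j^+=\bar z(t_{j+1})$. For small $h$, Gronwall's inequality gives
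\begin{equation}
\label{eq:gronwall}
|\bar z-z_j|\leq o(1)g_j,\qquad|z-\bar z|\leq2e_j.
\end{equation}
Integrating the equation for $\bar w$ yields
\[
\bar w(t_j+\tau)=w_j+\tau R(t_j)\nabla J(\vartheta_j)+o(1)\left(hg_j+\max|\bar w|\right).
\]
It follows that $\max|\bar w|=O(|w_j|+hg_j)$, so the last term is $o(1)(|w_j|+hg_j)$. The root mean square over $[0,h]$ of the affine part is at least a fixed positive multiple of $|w_j|+hg_j$. We can therefore fix $h$ and $c\in(0,1]$ so that, for all $j$, $|z_j^+-z_j|\leq g_j$ and
\[
E(z_j)-E(z_j^+)=\int_{t_j}^{t_{j+1}}\bar w^T\Gamma\bar w\geq cg_j^2.
\]
By convexity, every $y$ with $E(y)\leq E(z_j^+)$ has $|z_j-y|\geq cg_j$. The move from $z_j$ to $z_j^+$ is thus a $c$-descent step for $E$, of length at least $cg_j$.

Apply Theorem~\ref{thm:length} in $\mathbb{R}^{2n}$ to $z_0,z_0^+,z_1,z_1^+,\dots$, for which $P\leq2\sum_je_j$. It gives $\sum_jg_j<\infty$. By \eqref{eq:ham} and \eqref{eq:gronwall}, the length of $z$ on $[t_j,t_{j+1}]$ is $O(g_j+e_j)$. Hence $z$ has finite length, and $\nabla E=0$ at its limit.
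\end{proof}

\subsection{Inexact Proximal Gradient Steps with an Adaptive Metric}

Theorem~\ref{thm:length} also applies directly to nonsmooth problems in discrete time. Let $J=f+g$ have a minimizer, where $f$ is convex with an $L_f$-Lipschitz gradient and $g$ is proper, lower semicontinuous, and convex. Consider $x_{k+1}=x_k^++e_k$, where $x_k^+$ minimizes
\[
y\mapsto\nabla f(x_k)\cdot y+g(y)+\tfrac12(y-x_k)^TM_k(y-x_k).
\]
For minimization in finite dimensions, the next result removes the condition of \cite{combettes} that links successive metrics, while still allowing all summable errors.

\begin{cor}
\label{cor:fb}
Let $M_k$ be any symmetric matrices with $aI\preceq M_k\preceq bI$, where $a>L_f/2$, and put $c=(a-L_f/2)/b$. Then
\[
\sum_k|x_{k+1}-x_k|\leq\exp\left((10/c)^{p_n}\right)\Big(|x_0|_*+\sum_k|e_k|\Big).
\]
If the errors are summable, then $x_k$ converges to a minimizer.
\end{cor}
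\begin{proof}
Let $v_k=x_k-x_k^+$, so that $M_kv_k-\nabla f(x_k)\in\partial g(x_k^+)$. Convexity and the Lipschitz bound on $\nabla f$ give, for all $y$,
\[
J(y)\geq J(x_k^+)+M_kv_k\cdot(y-x_k)+(a-L_f/2)|v_k|^2.
\]
For $y\in S(x_k^+)$, this implies $|x_k-y|\geq c|v_k|$. Theorem~\ref{thm:length}, applied to $x_0,x_0^+,x_1,\dots$, gives the length bound. With summable errors, $x_k$ converges and $v_k\to0$. Taking $y\in\Theta^*$ above shows that $J(x_k^+)\to\min J$, and lower semicontinuity identifies the limit as a minimizer.
\end{proof}

\subsection{An Example on the Role of Convexity}

For a polynomial cost and a gain of bounded conditioning, the \L{}ojasiewicz inequality gives finite length to every bounded undisturbed trajectory \cite{absil}. That conclusion is not robust.

\begin{prop}
\label{prop:poly}
Let $J(x,y,z)=(1+y^3-3x^4y)^2$. There is a $d\in\mathcal{L}_1$ for which $\dot\vartheta=-\nabla J+d$ has a bounded solution of infinite length. With the same $d$ and a piecewise constant gain of condition number at most $3$, there is a bounded solution that does not converge.
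\end{prop}
\begin{proof}
For $0<x\leq1/2$, the vector $-\nabla J$ is a positive multiple of $(1,0,0)$ on the parabola $y=x^2$ and a negative multiple of it on $y=-x^2$. The input $d=(0,\pm2x\dot x,0)$ keeps a solution on the corresponding parabola.

For $r\leq1/4$, start at $(2r,-4r^2,0)$ and traverse the following loop. Slide along the lower parabola to $x=r$, cross vertically to the upper one, slide back to $x=2r$, and cross down. Each slide uses $\int|d|=3r^2$. The crossings use $d=\dot\vartheta+\nabla J$, and together they use at most $11r^2$ if made fast enough. The loop has length at least $2r$.

In stage $j\geq2$, perform $2^j$ loops with $r=2^{-j}$, and then slide to the starting point of the next stage. The stage has length at least $2$ and uses $\int|d|\leq20\cdot2^{-j}$. The slides have bounded speed, so the stages fill an infinite time interval. This proves the first assertion.

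For the second, let $K$ equal the identity except for $K_{13}=K_{31}=\pm1/2$ during the slides inside the loops. The motion of $(x,y)$ is unchanged, and $\dot z=\pm\dot x/2$ during those slides. The signs can be chosen so that $z$ rises by $1$ in even stages and falls by $1$ in odd stages.
\end{proof}

\subsection{An Example on the Size of the Gain}

By \eqref{eq:l1}, $\Lambda$ bounds the overshoot of undisturbed solutions. The next result shows that it must be exponential in a power of $\kappa$, and that this power grows at least exponentially with $n$.

\begin{prop}
\label{prop:lower}
Let $n\geq2$ and $\sqrt\kappa\geq162$. There are a strongly convex $J$ with Lipschitz gradient and $\Theta^*=\{0\}$, a continuous gain $K(t)$ satisfying Assumption~\ref{asmp:gain}, and a nonzero solution of $\dot\vartheta=-K\nabla J$ on some interval $[0,T]$ such that
\begin{equation}
\label{eq:lower}
|\vartheta(T)|\geq\tfrac12\exp\left((\sqrt\kappa/162)^{2^{n-2}}\right)|\vartheta(0)|.
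\end{equation}
\end{prop}
\begin{proof}
We build the trajectory in reverse time. A \emph{$\chi$-curve} is a smooth curve $\gamma$ on a compact interval, with $\dot\gamma\neq0$, together with a smooth unit field $\nu$ such that $\nu\cdot\dot\gamma\geq\chi|\dot\gamma|$, $\nu\cdot\gamma>0$, and
\begin{equation}
\label{eq:expanding}
\nu(t)\cdot\left(\gamma(t)-\gamma(s)\right)>0\qquad\forall s<t.
\end{equation}

\textbf{Step 1: The plane.} Let $\alpha=(\sqrt\kappa/162)^{2^{n-2}}\geq1$ and $u(t)=(\cos t,\sin t)$. On $[0,1]$, take $\gamma=e^{-\alpha t}u$, and let $\nu$ be the direction of $\dot u+u/(2\alpha)$. Before normalization, the left side of \eqref{eq:expanding} is at least $e^{-\alpha s}(\sin(t-s)-(t-s)/2)>0$. The cosine between $\nu$ and $\dot\gamma$ is at least $1/(4\alpha)$. In particular, this is a $\chi_2$-curve with $81\chi_2=1/\alpha$, and $|\gamma(0)|=e^\alpha|\gamma(1)|$.

\textbf{Step 2: Adding a dimension.} We show that, for $\beta\in(0,1]$, a $\beta^2$-curve in $\mathbb{R}^j$ is a uniform limit of $(\beta/9)$-curves in $\mathbb{R}^{j+1}$. The idea is to add a small fast oscillation, in the spirit of the helices of \cite{eels}. Define
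\begin{gather*}
w(\tau)=\frac{\cos\tau}{\sqrt{\beta^2+\cos^2\tau}},\qquad b(\tau)=\arcsin\frac{\sin\tau}{\sqrt{1+\beta^2}},\\
\rho=\beta(1-w^2),\qquad\zeta=b+\beta w.
\end{gather*}
Direct calculation gives $b'=w$, $\beta^3/2\leq\rho\leq\beta$, and $\beta^2|ww'|\leq\rho/2$. The mean of $\rho$ is $\bar\rho=\beta^2/\sqrt{1+\beta^2}$, so $a(\tau)=\int_0^\tau(\rho-\bar\rho)-b(\tau)^2/2$ is periodic. For $\tau'<\tau$ and $y=b(\tau)-b(\tau')$, we have
\begin{multline}
\label{eq:cell}
\bar\rho(\tau-\tau')+a(\tau)-a(\tau')+\zeta(\tau)y\\
=\int_{\tau'}^\tau\rho+\frac{y^2}{2}+\beta w(\tau)y\geq\frac{\beta^3}{4}(\tau-\tau').
\end{multline}
The inequality is clear if $w(\tau)y\geq0$. Otherwise $w$ vanishes somewhere in $[\tau',\tau]$, and then $y^2/2+\beta w(\tau)y\geq-\beta^2w(\tau)^2/2\geq-\frac12\int_{\tau'}^\tau\rho$.

Parametrize the given curve so that $\nu\cdot\dot\gamma=\bar\rho$, which makes $|\dot\gamma|\leq1$. For small $r>0$, set
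\begin{align*}
\gamma_r(t)&=\left(\gamma(t)+ra(t/r)\nu(t),\ rb(t/r)\right),\\
\nu_r(t)&=\left(\nu(t),\ \zeta(t/r)\right).
\end{align*}
Then $\nu_r\cdot\dot\gamma_r=\bar\rho+a'+\zeta w=\beta$. Moreover, $|\nu_r|^2\leq1+(1+\pi/2)^2$ and $|\dot\gamma_r|^2\leq2+(1+\pi/2)^2+O(r)$, and both are below $9$. Also $\nu_r\cdot\gamma_r=\nu\cdot\gamma+O(r)>0$. By \eqref{eq:cell},
\[
\nu_r(t)\cdot\left(\gamma_r(t)-\gamma_r(s)\right)\geq\tfrac14\beta^3(t-s)-C(t-s)^2
\]
for $s<t$, with $C$ independent of $r\leq1$. This is positive when $t-s$ is below a fixed threshold. For larger $t-s$, the left side differs by $O(r)$ from that of \eqref{eq:expanding}, which has a positive minimum there. Normalizing $\nu_r$ gives a $(\beta/9)$-curve.

Each application replaces $81\chi$ by its square root. After $n-2$ applications, we have a $(2/\sqrt\kappa)$-curve in $\mathbb{R}^n$ whose initial norm is at least $e^\alpha/2$ times its final norm.

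\textbf{Step 3: The cost and the gain.} We fit a cost by convex extension, as is done for self-contracted curves in \cite{durand}. By \cite{azagra}, values $f$ and gradients $g$ prescribed on a set extend to a convex function with Lipschitz gradient if, for some $\eta>0$ and all $x,y$ in the set,
\begin{equation}
\label{eq:jet}
f(x)-f(y)-g(y)\cdot(x-y)\geq\eta|g(x)-g(y)|^2.
\end{equation}
Parametrize the curve on $[0,T]$ so that $\nu\cdot\dot\gamma=1$. Prescribe $f=e^{\lambda t}/\lambda$ and $g=e^{\lambda t}\nu(t)$ at $\gamma(t)$, and $f=0$ and $g=0$ at the origin. For $y=\gamma(t)$ and $x=\gamma(t+\tau)$, the left side of \eqref{eq:jet} is $e^{\lambda t}$ times
\[
\frac{e^{\lambda\tau}-1}{\lambda}+\nu(t)\cdot\left(\gamma(t)-\gamma(t+\tau)\right)\geq\frac{e^{\lambda\tau}-1-\lambda\tau}{\lambda}-C\tau^2,
\]
where $C>0$ does not depend on $\lambda$. The function $(e^\xi-1-\xi)/\xi^2$ is increasing. Hence, for large $\lambda$, the right side is at least $\tau^2$ whenever $\tau\geq-1/(2C+2)$. For the remaining $\tau$, the left side has a positive lower bound for large $\lambda$, by \eqref{eq:expanding} and compactness. Pairs that involve the origin have a positive lower bound once $1/\lambda<\min\nu\cdot\gamma$.

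Since $\gamma$ and $g$ are Lipschitz in $t$, \eqref{eq:jet} holds. It still holds after a small positive multiple of $|x|^2$ is subtracted from the data. Extending those data and adding the multiple back gives a strongly convex $J$ with $\nabla J(0)=0$.

With $v=\dot\gamma/|\dot\gamma|$, the matrix $I+vv^T-\nu\nu^T$ maps $\nu$ to $(\nu\cdot v)v$. Its extreme eigenvalues are $1\pm\sqrt{1-(\nu\cdot v)^2}$, so its condition number is at most $4/(\nu\cdot v)^2\leq\kappa$. A positive multiple $K$ of it satisfies $K\nabla J(\gamma)=\dot\gamma$. Reversing time gives the solution $\vartheta(t)=\gamma(T-t)$, which satisfies \eqref{eq:lower}.
\end{proof}

This example belongs to the class \eqref{eq:system}, because with $m=1$ and $q=0$ the state $\varphi=e^{-\omega_\ell t}$ serves as a clock for $K$.

\section{Conclusion}

On convex costs, descent through a gain of bounded conditioning has a finite $\mathcal{L}_1$ gain that is independent of the cost and of the adaptation law. A Lipschitz Lyapunov function certifies this gain and extends the error-coordinate construction to multivariable systems. That function is defined by the supremum \eqref{eq:storage} rather than by a closed formula, and the worst-case constant is too large to guide tuning. For large $\kappa$, the logarithm of the best constant lies between powers of $\sqrt\kappa$ with exponents $2^{n-2}$ and $(2n+4)^{n+1}$. We have not determined the exact exponent, nor whether the diagonal gain \eqref{eq:diag} admits a smaller constant.

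\end{document}
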